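\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sets}{\mathcal S}
\newcommand{\Trees}{\mathcal T}
\newcommand{\Certs}{\mathcal C}

\begin{document}
\title{On the Nondeterministic Communication Complexity of the\\
  Spanning Tree Polytope: A Short Proof of the Upper Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Khoshkhah and Theis (2017) proved that the support of the slack matrix of the
  Spanning Tree polytope of the complete graph on~$n$ nodes has a
  nondeterministic communication protocol of cost at most
  $\log_2(n^2\log n)+O(1)$.  Their theorem limits what combinatorial lower
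  bounds can say about the extension complexity of that polytope.

  In this note we prove it with a simpler protocol.  The nodes are written in
  binary, and a certificate consists of two nodes and one bit position.
  Correctness follows in a few lines from the choice of a longest common
  prefix, without estimates or case distinctions.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $n\ge 3$, and let $\Trees$ be the set of all (edge sets of) trees on the
nodes $[n]:=\{1,\dots,n\}$.  The convex hull of their characteristic vectors is
the Spanning Tree polytope~$P_n$.  By a theorem of Edmonds~\cite{Edmonds}, it
consists of the points $x\in\RR^{\binom{[n]}{2}}$ which satisfy
\begin{subequations}
  \begin{align}
    \sum_{e\in\binom{[n]}{2}} x_e &= n-1, \\
    \sum_{e\in\binom{S}{2}} x_e   &\le \abs{S}-1
       &&\text{for all } S\in\Sets, \label{eq:cyc}\\
    x_e &\ge 0
       &&\text{for all } e\in\tbinom{[n]}{2}, \label{eq:nng}
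  \end{align}
\end{subequations}
where $\Sets:=\{S\subsetneq[n] \mid \abs{S}>1\}$.  Wong~\cite{Wong} and
Martin~\cite{Martin} showed that $O(n^3)$ inequalities suffice if additional
variables are allowed.  The least possible number is the \textit{extension
complexity} of~$P_n$.

A standard way of bounding extension complexity from below goes back to
Yannakakis~\cite{Yannakakis}.  Give Alice a facet of a polytope~$P$ and Bob a
vertex, and let $f_P$ take the value~$1$ if the vertex is off the facet, and~$0$
if it is on it.  The binary logarithm of the extension complexity of~$P$ is at
least the nondeterministic communication complexity of~$f_P$.

In the case of~$P_n$, the inequalities~\eqref{eq:cyc} are the ones that matter.
Write $T[S]$ for the forest which a tree~$T$ induces on~$S$.  If it has $c$
components, then it has $\abs{S}-c$ edges, so $T$ satisfies~\eqref{eq:cyc}
strictly exactly when $c>1$.  This leads to the function
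\begin{equation*}
  f_n\colon \Sets\times\Trees\to\{0,1\},\qquad
  f_n(S,T) :=
  \begin{cases}
    1, &\text{if $T[S]$ is disconnected;}\\
    0, &\text{if $T[S]$ is connected.}
  \end{cases}
\end{equation*}

The obvious protocol for~$f_n$ has $n^3$ certificates.  Khoshkhah and
Theis~\cite[Theorem~1]{KT} reduced that number to $O(n^2\log n)$, which gives
the upper bound $2\log_2 n+\log_2\log_2 n+O(1)$ for~$f_{P_n}$.  We know of no
earlier proof of this bound other than theirs.  Recently, Pelleriti and
Pokutta~\cite[Corollary~5.1]{PP} showed that $\Omega(n^2\log n)$ certificates
are also necessary; we neither use nor reprove that result.

In this note, we give a short proof of the theorem of Khoshkhah and Theis, with
an explicit constant.

\begin{theorem}\label{thm:main}
  For all $n\ge3$, the nondeterministic communication complexity of $f_{P_n}$
  is at most $2\log_2 n+\log_2\log_2 n+1$.
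\end{theorem}

From~\cite{KT} we take the notion of a witness, and the idea of replacing one of
its three nodes by a block of nodes which is cheaper to name.  The
simplification lies in the choice of the blocks and of the witness.  Our blocks
come from binary prefix search, a standard device; they are, for example, the
ranges of the buckets in Kademlia~\cite{MM}.  The closest use we know of in
polyhedral combinatorics is by Aprile et al.~\cite[Section~5]{AFFHM}.  They use
recursive halving, with a similar extremal choice, to cover certain entries of
the slack matrix of a Stable Set polytope.  Apart from Edmonds' description
of~$P_n$, our proof relies on no earlier result.

\paragraph{Here is the plan of the note.}
Section~\ref{sec:basics} recalls the definitions and disposes of the
inequalities~\eqref{eq:nng}.  The protocol is stated in Section~\ref{sec:prot}
and verified in Section~\ref{sec:proof}.  Section~\ref{sec:conclusion} compares
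it with the original one.

\section{Nondeterministic Protocols and the Trivial Bound}\label{sec:basics}
Let $f\colon X\times Y\to\{0,1\}$, and suppose that Alice holds $x\in X$ and Bob
holds $y\in Y$.  In a \textit{nondeterministic protocol,} a Prover who sees both
inputs announces a \textit{certificate} from a fixed set~$\Certs$.  Each player
then accepts or rejects, looking only at the certificate and at his or her own
input.  The protocol \textit{computes}~$f$ if, for all $(x,y)$:
\begin{enumerate}[label=(\roman*),nosep]
\item\label{cond:complete} if $f(x,y)=1$, then some certificate is accepted by
  both players;
\item\label{cond:sound} if some certificate is accepted by both players, then
  $f(x,y)=1$.
\end{enumerate}
Its \textit{cost} is $\log_2\abs{\Certs}$.  Minimizing the cost over all
protocols which compute~$f$ gives the \textit{nondeterministic communication
complexity} of~$f$.  (The least possible $\abs{\Certs}$ is also known as the
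rectangle covering number.)

\subsubsection*{Witnesses and the $O(n^3)$ Protocol}
Following~\cite{KT}, we call a triple of nodes $(u,t,v)$ a \textit{witness} for
$(S,T)$ if $u,v\in S$, $t\notin S$, and the $u$-$v$ path in~$T$ passes
through~$t$.  Paths in a tree are unique, so two nodes of~$S$ are connected in
$T[S]$ exactly when the path joining them in~$T$ stays inside~$S$.  Hence
\begin{equation}\label{eq:witness}
  f_n(S,T)=1 \quad\Longleftrightarrow\quad (S,T)\text{ has a witness.}
\end{equation}
Announcing a witness in full gives the protocol with $n^3$ certificates.

\subsubsection*{Nonnegativity Inequalities}
A protocol for~$f_n$ yields one for~$f_{P_n}$ with $\binom n2$ more
certificates.  For each facet, fix an inequality of type \eqref{eq:cyc}
or~\eqref{eq:nng} which defines it, and regard that inequality as Alice's input.
The old certificates are treated as before, except that Alice rejects them if
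her inequality is of type~\eqref{eq:nng}.  For each edge~$e$ there is one new
certificate.  Alice accepts it iff her inequality is $x_e\ge0$.  Bob accepts it
iff $e\in T$, that is, iff his tree satisfies $x_e\ge 0$ strictly.

\section{A Prefix Protocol}\label{sec:prot}
Put $\ell:=\lceil\log_2 n\rceil$, and identify the nodes, once and for all, with
$n$ distinct binary strings of length~$\ell$.  For a node~$u$ and a position
$k\in[\ell]$, define the \textit{block}
\begin{equation*}
  B(u,k) := \bigl\{\, r\in[n] \bigm|
    \text{$r$ agrees with $u$ in the first $k-1$ bits, but not in bit~$k$}
  \,\bigr\}.
\end{equation*}
For example, if $n=8$ and $u=010$, the three blocks are $\{100,101,110,111\}$,
$\{000,001\}$, and $\{011\}$.

In place of the middle node~$t$ of a witness $(u,t,v)$, the Prover announces
only the first position in which $t$ differs from~$u$.  So the certificates are
the triples $(u,v,k)$ in
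\begin{equation*}
  \Certs := [n]\times[n]\times[\ell].
\end{equation*}
Figure~\ref{fig:prot} shows how the players respond.

\begin{figure}[htbp]
  \begin{flushleft}
    \begin{tabular}{|ll|}
      \hline
      \multicolumn{2}{|l|}{\textbf{Alice,} given $S\in\Sets$ and
        $(u,v,k)\in\Certs$:}\\
      \hline
      \texttt{1.}&\textsc{If} $S$ contains $u$ and $v$, but no node of
        $B(u,k)$: \textsc{Accept}.\\
      \texttt{2.}&\textsc{Else}: \textsc{Reject}.\\
      \hline
    \end{tabular}
  \end{flushleft}
  \begin{flushright}
    \begin{tabular}{|ll|}
      \hline
      \multicolumn{2}{|l|}{\textbf{Bob,} given $T\in\Trees$ and
        $(u,v,k)\in\Certs$:}\\
      \hline
      \texttt{1.}&\textsc{If} the $u$-$v$ path in $T$ contains a node of
        $B(u,k)$: \textsc{Accept}.\\
      \texttt{2.}&\textsc{Else}: \textsc{Reject}.\\
      \hline
    \end{tabular}
  \end{flushright}
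  \caption{The prefix protocol for $f_n$}\label{fig:prot}
\end{figure}

\section{Proof of Correctness}\label{sec:proof}
Fix $S\in\Sets$ and $T\in\Trees$.  We begin with condition~\ref{cond:sound}.

\begin{lemma}\label{lem:sound}
  If both players accept a certificate $(u,v,k)$, then $f_n(S,T)=1$.
\end{lemma}
\begin{proof}
  Since Bob accepts, the $u$-$v$ path contains some $t\in B(u,k)$.  Since Alice
  accepts, $u,v\in S$ and $t\notin S$.  So $(u,t,v)$ is a witness,
  and~\eqref{eq:witness} applies.
\end{proof}

For condition~\ref{cond:complete}, the Prover picks first~$t$, then~$u$, and
last~$v$.

\begin{lemma}\label{lem:complete}
  If $f_n(S,T)=1$, then some certificate is accepted by both players.
\end{lemma}
\begin{proof}
  Let $t$ be the middle node of any witness.  Then $t\notin S$, and $S$ meets at
  least two components of the forest $T-t$.  Choose $u\in S$ so that its common
  prefix with~$t$ is as long as possible, and let $k$ be the first position in
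  which $u$ and~$t$ differ.  Choose $v\in S$ in a component of $T-t$ which does
  not contain~$u$.

  Bob accepts $(u,v,k)$, because the $u$-$v$ path passes through $t\in B(u,k)$.

  All nodes of $B(u,k)$ have the same first~$k$ bits, namely those of~$u$ with
  bit~$k$ flipped.  So each of them shares a prefix of length~$k$ with~$t$.  By
  the choice of~$u$, no node of~$S$ does.  Hence Alice accepts, too.
\end{proof}

Thus the protocol computes~$f_n$ with $n^2\ell$ certificates.  Adding those for
the nonnegativity inequalities, we obtain a protocol for~$f_{P_n}$ with
\begin{equation*}
  n^2\ell+\binom n2 \;\le\; n^2\Bigl(\log_2 n+\frac32\Bigr)
  \;\le\; 2n^2\log_2 n
\end{equation*}
certificates, where we have used $\log_2 n\ge\log_2 3>3/2$.  Taking logarithms
proves Theorem~\ref{thm:main}.

\section{Conclusions}\label{sec:conclusion}
In~\cite{KT}, the nodes are points on the number line, and the Prover takes a
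witness which minimizes $\abs{t-u}+\abs{t-v}$.  Besides $u$ and~$v$, he reports
which of them is nearer to~$t$, on which side of it $t$ lies, and the rounded
logarithm of the distance.  That Alice accepts is shown by an exchange argument,
based on a Triangle Lemma for witnesses.  It branches on the nearer end, on the
side, and on the end which is exchanged, and it needs a distance estimate in
each case.

Two changes remove that work.  First, once $t$ is fixed, \textsl{every} node
of~$S$ is an end of a witness through~$t$.  The same fact underlies the Triangle
Lemma, but we use it at the outset: $u$ is chosen from $S$ and~$t$ alone, the
block does not depend on~$v$, and nothing has to be exchanged.  Second, when
closeness is measured by common prefixes, there are no sides to tell apart and
no distances to round.

By the lower bound in~\cite{PP}, the number of certificates can be reduced
further by at most a constant factor.

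\begin{thebibliography}{9}

\bibitem{AFFHM}
M.~Aprile, Y.~Faenza, S.~Fiorini, T.~Huynh, and M.~Macchia.
\newblock Extension complexity of stable set polytopes of bipartite graphs.
\newblock arXiv:1702.08741, 2017.

\bibitem{Edmonds}
J.~Edmonds.
\newblock Submodular functions, matroids, and certain polyhedra.
\newblock In \textit{Combinatorial Structures and their Applications}, pages
  69--87. Gordon and Breach, 1970.

\bibitem{KT}
K.~Khoshkhah and D.~O. Theis.
\newblock On the combinatorial lower bound for the extension complexity of the
  Spanning Tree polytope.
\newblock arXiv:1702.01424, 2017 (the version referred to here).
\newblock Journal version in \textit{Oper. Res. Lett.}, 46, 2018.

\bibitem{Martin}
R.~K. Martin.
\newblock Using separation algorithms to generate mixed integer model
  reformulations.
\newblock \textit{Oper. Res. Lett.}, 10(3):119--128, 1991.

\bibitem{MM}
P.~Maymounkov and D.~Mazi\`eres.
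\newblock Kademlia: A peer-to-peer information system based on the XOR metric.
\newblock In \textit{Peer-to-Peer Systems (IPTPS 2002)}, LNCS 2429, pages
  53--65. Springer, 2002.

\bibitem{PP}
N.~Pelleriti and S.~Pokutta.
\newblock A superquadratic lower bound on the extension complexity of the
  spanning tree polytope.
\newblock arXiv:2612.14834, version dated December~9, 2026.
\newblock Another version is titled \textit{A near-cubic lower bound on the
  extension complexity of the spanning tree polytope}.

\bibitem{Wong}
R.~T. Wong.
\newblock Integer programming formulations of the traveling salesman problem.
\newblock In \textit{Proc. IEEE International Conference on Circuits and
  Computers}, pages 149--152, 1980.

\bibitem{Yannakakis}
M.~Yannakakis.
\newblock Expressing combinatorial optimization problems by linear programs.
\newblock \textit{J. Comput. System Sci.}, 43(3):441--466, 1991.

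\end{thebibliography}

\end{document}
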